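\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.1cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\bg}{\overline g}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Volume of polynomial sublevel sets: Finite convergence\\
of the pushforward method and a uniform rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion and Lasserre bracket the volume of $\{g\le1\}$, for a positive
quasi-homogeneous polynomial $g$, using the integrals of the powers of $g$
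over a box. Their bracket shrinks geometrically. If $\bg$ is the maximum of $g$
on the box, accuracy $\varepsilon$ takes on the order of
$\sqrt{\bg}\log(1/\varepsilon)$ of these moments.

We show that in dimension $n$ and degree $d$ the first $(8d+8)^{5n+4}$ moments
suffice for every accuracy and every polynomial. One linear system gives a
differential equation that generates all the other moments. From it we obtain a
certified bracket of relative width $2^{-r}$ in
$O(\log(2\bg)(r+\log(2\bg)))$ arithmetic operations. Without positivity or
quasi-homogeneity, absolute width $2^{-r}$ takes $O(r^2)$ operations. The implied
constants depend only on $n$ and $d$.

We also prove that the rate of Henrion and Lasserre is exact for their
algorithm, and that $d^{\Theta(n)}$ is the correct order for the number of moments.
\end{abstract}

\section{Introduction}

Let $B\subset\R^n$ be a simple bounding set and $g$ a real polynomial. We seek
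guaranteed upper and lower bounds on the Lebesgue volume of
\[
K:=\{x\in B: g(x)\le1\}.
\]
The set may be non-convex, disconnected or singular. Four lines of earlier work
bear on our results.

\paragraph{Moment-SOS hierarchies}
The semidefinite relaxations of \cite{hls} converge to the volume of any compact
basic semialgebraic set. Stokes constraints accelerate them \cite{tlh}, and
algebraic rates for both versions are proved in \cite{stl}.

\paragraph{Pushforward and dimension reduction}
The problem becomes univariate if one keeps only the distribution of $g$ on $B$
\cite{jhw}. For homogeneous $g$ this leads to Hankel eigenvalue problems
\cite{las}. Henrion and Lasserre \cite{hl} treat quasi-homogeneous $g$, obtain
bounds from both sides, and prove exponential convergence. That theorem is the
one we improve.

\paragraph{Symbolic-numeric methods}
Lairez, Mezzarobba and Safey El Din \cite{lms} derive Picard--Fuchs equations by
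symbolic integration and solve them numerically, with initial values given by
volumes of slices; see also \cite{rw}. For a \emph{fixed} set defined over
$\mathbb Q$, their bit cost is almost linear in the number of digits. Our last
step is the same kind of numerical continuation \cite{cc,vdh}. The differences
are that the equation and its initial values come from the univariate moments
alone, and that our operation count is uniform over all real coefficients.

\paragraph{Reconstruction from moments}
Batenkov \cite{bat} recovers a differential operator from the moments of a
piecewise solution. For general operators, the number of moments that can vanish
depends on the coefficients \cite{bb1}. For polynomial families, \emph{some}
finite number of moments always suffices by Noetherianity, but this gives
neither a bound nor an algorithm. The closest explicit result we know is
univariate: Batenkov and Binyamini \cite{bb2} show that the first nonzero moment
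$\int_a^bP^kq$ has index at most $2+\deg q+3(\deg P-1)^2$. Their Wronskian
argument, used earlier for Abelian integrals \cite{mar}, is the model for
Lemma~\ref{lem:wr}.

\subsection{The volume problem}

Throughout, $B$ is a product of $b$ Euclidean unit balls of dimensions
$n_1,\dots,n_b$, with sum $n$. This covers the box $[-1,1]^n$ and the ball. The
polynomial $g$ is nonconstant, of degree at most $d$. Let $\mu$ be the uniform
probability measure on $B$, and put
\[
\nu:=g_\#\mu,\qquad y_k:=\int t^k\,d\nu(t)=\int_Bg^k\,d\mu .
\]
Thus $\vol K=\nu((-\infty,1])\vol B$. The hypotheses of \cite{hl}, where $B$ is
the box, are as follows. We use them only where stated.

\begin{assumption}[Quasi-homogeneous case]\label{ass:qh}
There are positive integers $w_1,\dots,w_n,m$ with
$g(s^{w_1}x_1,\dots,s^{w_n}x_n)=s^mg(x)$ for $s>0$. Moreover $g>0$ off the
origin, $\{g\le1\}\subset B$, and a number $\bg>1$ with $\bg\ge\max_Bg$ is given.
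\end{assumption}

In this case we take $d=m$ and set $\kappa:=\sum_iw_i/m$. Positivity forces
$w_i\le m$, so $1/m\le\kappa\le n$. Scaling gives
$\vol\{g\le t\}=t^\kappa\vol K$ for $t>0$. Hence
\begin{equation}\label{eq:density}
d\nu=\mu(K)\,\kappa t^{\kappa-1}dt\ \text{ on }[0,1],
\qquad \mu(K)\ge\bg^{\,-\kappa}.
\end{equation}

\paragraph{Running example}
For $g=x_1^2+x_2^2$ on $[-1,1]^2$ we have $\kappa=1$, $\bg=2$ and $\vol K=\pi$.

\subsection{Background: the eigenvalue bracket and its limits}

Under Assumption~\ref{ass:qh}, the algorithm \textsc{Gevp} of \cite{hl} turns
$y_0,\dots,y_{2r}$ into bounds $v_r^-\le\vol K\le v_r^+$ in $O(r^3)$ operations.
By \cite[Thm.~5]{hl},
\begin{equation}\label{eq:hl}
v_r^+-v_r^-\le C(n,m,w,\bg)\,r^\kappa\gamma^{-2r},
\qquad\gamma:=\frac{\sqrt{\bg}+1}{\sqrt{\bg}-1}.
\end{equation}
Each further digit requires further $n$-dimensional integrals. Since
$\log\gamma\le2/(\sqrt{\bg}-1)$, the number required per digit grows like
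$\sqrt{\bg}$.

\subsection{Contribution}

An \emph{operation} is an exact arithmetic operation, comparison or square root
on real numbers. Our algorithm also needs the roots of one polynomial of degree
bounded in terms of $n,d$, and a bounded number of values of elementary
functions. We count these as $O(1)$, just as an eigenproblem of size $r$ is
counted as $O(r^3)$ in \cite{hl}. In operation counts, implied constants depend
only on $n$ and $d$.

\begin{enumerate}[leftmargin=*]
\item \textbf{Finite convergence at an explicit order.} For every $g$, the
moments up to order
\[
N:=(8d+8)^{5n+4}
\]
determine $\vol K$ exactly, and the remaining moments follow from them by linear
algebra (Theorem~\ref{thm:finite}).

\item \textbf{A uniform rate.} From these moments, the algorithm \textsc{Ode}
returns bounds $u_r^-\le\vol K\le u_r^+$. Under the hypotheses of
\eqref{eq:hl} it achieves
\[
u_r^+-u_r^-\le2^{-r}\vol K
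\quad\text{in}\quad O\bigl(\log(2\bg)\,(r+\log(2\bg))\bigr)\ \text{operations}.
\]
For arbitrary $g$ it achieves width $2^{-r}\vol B$ in $O(r^2)$ operations
(Theorem~\ref{thm:rate}).

\item \textbf{Lower bounds.} The rate \eqref{eq:hl} is exact for every $g$,
including the factor $r^\kappa$ (Proposition~\ref{prop:gevp}). So no finer
analysis of \textsc{Gevp} could give these gains. The order $N=d^{O(n)}$ is
optimal up to the constant in the exponent, for the ball and, when $d\ge4n^2$,
for the box (Proposition~\ref{prop:lower}).
\end{enumerate}

The main new ingredients are an explicit growth exponent valid for all $g$,
however degenerate (Lemma~\ref{lem:growth}), and a bound on the differential
equation that is uniform in $g$ (Lemma~\ref{lem:slope}).

\section{Differential representation of the pushforward}

We study the Cauchy transform
\[
F(z):=\int\frac{d\nu(t)}{z-t},\qquad
F(z)=\sum_{k\ge0}y_kz^{-k-1}\ \text{ for large }|z|.
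\]
An \emph{operator} is a linear differential operator in $\partial=d/dz$ with
polynomial coefficients. Its \emph{degree} is the largest degree of a
coefficient. Put
\[
M:=3(6d+6)^n,\quad \delta:=2^{6n+1}(d+1)^{2n+4},\quad
\beta:=(3n+1)\delta,\quad A:=2M^2\beta .
\]
These integers satisfy
\begin{equation}\label{eq:const}
M\ge36,\qquad\beta\ge M^2,\qquad
4M^3\beta=\tfrac{27}{512}(3n+1)\bigl(\tfrac{27}{64}\bigr)^nN\le N .
\end{equation}

\subsection{A differential equation of bounded size}

We begin with a version of the dimension count of Lipshitz and Zeilberger
\cite{lip,zei}.

\begin{lemma}[Annihilating operator]\label{lem:ode}
Some nonzero operator of order and degree at most $M$ annihilates $F$.
\end{lemma}

\begin{proof}
Let $x^{(l)}$ be the $l$-th block of variables, $q_l:=1-|x^{(l)}|^2$, and $H$ the
Heaviside function. For $\tau\in\N^b$ consider the distribution
$H_\tau:=\prod_lH^{(\tau_l)}(q_l)$, whose factors involve separate variables. For
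real $z>\max_Bg$ put $f:=\mathbf 1_B/(z-g)=H_0/(z-g)$. By the Leibniz rule, each of
the $(M+1)^2\binom{M+n}n$ expressions
\begin{equation}\label{eq:expr}
(z-g)^{2M+1}\,\partial_x^\alpha z^i\partial_z^jf,\qquad |\alpha|,\,i,\,j\le M,
\end{equation}
is a real linear combination of terms $z^ax^{\alpha'}H_\tau$ with $a\le3M$ and
$|\alpha'|+|\tau|\le2M(d+1)$.

We have $tH^{(k)}(t)=-(k-1)H^{(k-1)}(t)$ for $k\ge1$. When $\tau_l\ge1$, this lets
us eliminate the square of the first variable of block $l$ without increasing
$|\alpha'|+|\tau|$. So we may assume, in each block, that $\tau_l=0$ or that the
first exponent is $0$ or $1$. Each of these $3^b$ choices leaves $n$ free
indices. The span of \eqref{eq:expr} therefore has dimension at most
\[
(3M+1)3^n\binom{2M(d+1)+n}n\le(3M+1)(6d+6)^n\binom{M+n}n
<(M+1)^2\binom{M+n}n .
\]
Hence $\sum_\alpha\partial_x^\alpha L_\alpha f=0$ for operators $L_\alpha$ of order
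and degree at most $M$, not all zero. Choose $L_\alpha\ne0$ with $|\alpha|$
minimal, and apply this compactly supported distribution to $x^\alpha$. Only one
term survives, and it gives $L_\alpha F=0$.
\end{proof}

Let $\Sigma$ be the set of roots of the leading coefficient of this operator.
Then $F$ continues analytically along all paths in $\C\setminus\Sigma$. Let $V$ be
the complex span of its branches, viewed as functions on the universal cover of
$\C\setminus\Sigma$. The space $V$ is invariant under monodromy, and
\[
|\Sigma|\le M,\qquad 1\le R:=\dim V\le M .
\]

\subsection{Branches as periods}

Let $Q:=\prod_l\{\xi\in\C^{n_l+2}:\sum_i\xi_i^2=1\}$, a smooth variety of dimension
$n':=n+b$. Regard $g$ as a function of the first $n_l$ coordinates of each factor,
and call these coordinates $x$. The real locus $S$ of $Q$ is a product of spheres.
Its normalized volume form extends to a holomorphic $n'$-form $\omega$ on $Q$,
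with polynomial coefficients of degree $b$. By Archimedes' theorem, deleting two
coordinates sends the uniform measure on a sphere to the uniform measure on a
ball. Thus $F(z)=\int_S\omega/(z-g)$.

Put $X_z:=Q\setminus\{g=z\}$. For $\Gamma\in H_{n'}(X_{z_0},\C)$, the \emph{period}
\[
I_\Gamma(z):=\int_\Gamma\frac{\omega}{z-g}
\]
is a holomorphic germ at $z_0$. It is well defined because the integrand is
closed, and because a compact chain in $X_{z_0}$ lies in $X_z$ for all nearby $z$.
For the same reasons:
\begin{quote}
$(*)$ If compact cycles $\Gamma_s\subset X_{z(s)}$ vary continuously, then the
germs $I_{\Gamma_s}$ are analytic continuations of one another along the path
$z(s)$.
\end{quote}

\begin{lemma}[Period representation]\label{lem:period}
There is a finite set $E\supset\Sigma$ such that every germ of an element of $V$ at
a point $z_0\notin E$ is a period.
\end{lemma}

\begin{proof}
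A morphism of complex varieties is a locally trivial topological fibration over
a dense Zariski open subset of the target \cite[Cor.~5.1]{ver}. So the sets $X_z$
form a fibration over the complement of a finite set $E\supset\Sigma$. Any branch
of $F$ at $z_0$ is reached along a path that avoids $E$. Transport $S$ along this
path, apply $(*)$, and take linear combinations.
\end{proof}

We use the following standard facts of semialgebraic geometry. The base of a
semialgebraic family has a finite semialgebraic partition over whose pieces the
family is semialgebraically homeomorphic to a product (Hardt's theorem), and
compact semialgebraic sets can be triangulated \cite[Ch.~9]{bcr}. Periods can be
computed by integration over semialgebraic simplices \cite{os}. In a
semialgebraic family of sets of dimension at most $k$, the $k$-volume inside a ball
of radius $\rho$ is $O(\rho^k)$, uniformly in the family \cite[Ch.~5]{yc}.

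\subsection{Growth of the branches}

Asymptotic estimates on multivalued functions are understood in sectors of
bounded opening.

\begin{lemma}[Explicit growth exponent]\label{lem:growth}
Every $h\in V$ is $O(|z-c|^{-\beta})$ as $z\to c\in\Sigma$, and $O(|z|^\beta)$ as
$z\to\infty$. The implied constants may depend on $g$ and $h$.
\end{lemma}

\begin{proof}
Fix a ray $z=c+se^{i\theta}$. Let $s\to0$ or $s\to\infty$, and put
$T:=\max(s,1/s)$.

\emph{Step 1 (critical values).} Adjoining the coordinate $u=1/(z-g)$ identifies
$X_z$ with a closed submanifold $Z_s$ of $\R^{2n+4b+2}$, whose coordinates we call
$v$. It is defined by real equations $\phi_i(v,s)=0$ with independent gradients in
$v$. Of these, $2b$ are quadrics, and two, expressing $u(z-g)=1$, have degree at most
$d+1$. Each critical value $\lambda$ of $|v|^2$ on $Z_s$ comes from a solution
$(v,\ell,s,\lambda)$ of
\[
\phi_i(v,s)=0,\qquad v=\sum_i\ell_i\nabla_v\phi_i(v,s),\qquad
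\lambda=\sum_jv_j^2 .
\]
The last two $\phi_i$ involve only $x,u,s$. So the system has $2n+4$ equations of
degree at most $d+1$, and $6b+1$ of degree two. By the B\'ezout inequality
\cite{hei}, the degrees of the irreducible components of its complex zero set sum
to at most $\delta$.

For fixed complex $s$, we have $d\lambda=2\sum_i\ell_i\,d\phi_i=0$ on the smooth part
of every component of the solution set. Hence $\lambda$ takes finitely many
values. The projection of the zero set to the $(s,\lambda)$-plane thus has
dimension at most one. Linear projections do not increase degree \cite{hei}, so a
nonzero polynomial in $(s,\lambda)$ of degree at most $\delta$ vanishes on it.
Cauchy's bound on roots gives $\lambda=O(T^\delta)$.

\emph{Step 2 (small cycles).} For $T$ beyond some $T_0$, the proper function $|v|^2$
has no critical value in $[T^{2\delta},\infty)$. Its gradient flow then deformation
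retracts $Z_s$ onto $Z_s':=Z_s\cap\{|v|\le T^\delta\}$. Increase $T_0$ so that the
part $T\ge T_0$ of the ray avoids $E$ and, by Hardt's theorem, the family $Z_s'$ is
trivial over it.

At $T=T_0$, Lemma~\ref{lem:period} gives $h=I_\Gamma$. We may take $\Gamma$ to be a
simplicial cycle in a triangulation of $Z'_s$. The trivialization carries it to
cycles $\Gamma_s\subset Z'_s$ with the same coefficients, and
$h(z)=\int_{\Gamma_s}u\,\omega$ by $(*)$. Each simplex of $\Gamma_s$ has volume
$O(T^{n'\delta})$, and $u\,\omega$ has size $O(T^{(b+1)\delta})$ on it. As
$n'+b+1\le3n+1$, we get $h=O(T^\beta)$ on the ray.

\emph{Step 3 (from rays to sectors).} Lemma~\ref{lem:ode} and Gr\"onwall's
inequality give $|h|\le\exp(CT^k)$ in sectors, for some $k$. Apply the
Phragm\'en--Lindel\"of principle in sectors of opening less than $\pi/k$, to
$(z-c)^\beta h$ near $c$ and to $(z-c)^{-\beta}h$ near infinity.
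\end{proof}

\section{Finite convergence}

\subsection{A multiplicity estimate}

\begin{lemma}[Wronskian bound]\label{lem:wr}
Let $\mathcal U\ne0$ be a monodromy-invariant space of holomorphic functions on the
universal cover of $\C\setminus\Sigma$, of dimension at most $M$. Suppose its
elements are $O(|z-c|^{-a})$ at each $c\in\Sigma$ and $O(|z|^{a'})$ at infinity,
where $a,a'\ge0$. Put $\Omega(a,a'):=M^2a+Ma'+M^3$. Then:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item the Wronskian of a basis is $W=P(z)\prod_{c\in\Sigma}(z-c)^{\lambda_c}$, where
$P$ is a polynomial of degree at most $\Omega(a,a')$;
\item if a nonzero element is $O(|z|^{-\ell})$ in a sector at infinity, then
$\ell\le\Omega(a,a')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monodromy multiplies $W\not\equiv0$ by constants. Choose $\lambda_c\in\C$ so that
$P:=W\prod(z-c)^{-\lambda_c}$ is single-valued. Cauchy's estimates for derivatives
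give $W=O(|z-c|^{-Ma-M^2})$ at $c$ and $W=O(|z|^{Ma'})$ at infinity. Hence $P$ is
rational. After shifting the $\lambda_c$ by integers, it is a polynomial with no
root in $\Sigma$, and then $\Re\lambda_c\ge-Ma-M^2$. The estimate at infinity gives
$\deg P+\sum_c\Re\lambda_c\le Ma'$, which proves (i). For (ii), include the given
element in the basis. The right-hand side then improves to $Ma'-\ell$.
\end{proof}

\subsection{Recovering the equation from the moments}

Let $F_N:=\sum_{k\le N}y_kz^{-k-1}$. For a real operator $L$ of order at most $M$ and
degree at most $A$, consider the Hermite--Pad\'e condition
\begin{equation}\label{eq:pade}
LF_N=O(z^{A-N-2})\qquad(z\to\infty).
\end{equation}
This is a finite homogeneous linear system in the coefficients of $L$. Its entries
are integer multiples of $y_0,\dots,y_N$.

\begin{theorem}[Finite convergence]\label{thm:finite}
For every $g$ of degree at most $d$, the following hold.
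\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item Condition \eqref{eq:pade} is equivalent to $LF=0$.
\item It has nonzero solutions, and their least order is $R$.
\item Let $L$ be a solution of order $R$. Write
$Lz^{-k}=\sum_{i=0}^{A+M}\chi_i(k)z^{i_0-i-k}$, with an integer $i_0$ and polynomials
$\chi_i$ such that $\chi_0\ne0$. Then for all $k>N$ we have $\chi_0(k+1)\ne0$ and
\begin{equation}\label{eq:rec}
y_k=-\frac1{\chi_0(k+1)}\sum_{i=1}^{A+M}\chi_i(k+1-i)\,y_{k-i}.
\end{equation}
\end{enumerate}
In particular, two polynomials of degree at most $d$ with the same moments
$y_0,\dots,y_N$ have the same pushforward, and hence the same value of $\vol K$.
\end{theorem}

\begin{proof}
\emph{(i)} Since $L(F-F_N)=O(z^{A-N-2})$, condition \eqref{eq:pade} says that
$LF=O(z^{A-N-2})$. Suppose this holds and $LF\ne0$. By Lemma~\ref{lem:growth} and
Cauchy's estimates, Lemma~\ref{lem:wr} applies to $LV$ with $a=\beta+M$ and
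$a'=\beta+A$. It yields
\[
N-A+2\le2M^3\beta+M^2\beta+M\beta+2M^3\le3M^3\beta .
\]
As $A\le M^3\beta$, this contradicts \eqref{eq:const}.

\emph{(ii)} A nonzero operator that annihilates $F$ annihilates $V$, so it has order
at least $R$. The monic equation with solution space $V$ is
\begin{equation}\label{eq:monic}
\partial^R+a_1\partial^{R-1}+\dots+a_R,\qquad a_j=\pm W_j/W,
\end{equation}
where $W$ and the $W_j$ are the maximal minors of the matrix of derivatives of
orders $0,\dots,R$ of a basis. The $a_j$ are single-valued, and $Pa_j$ is
holomorphic off $\Sigma$, with $P$ as in Lemma~\ref{lem:wr}. All solutions have
polynomial growth. By Fuchs' theorem \cite[Thm.~19.20]{iy}, $a_j$ therefore has a
pole of order at most $j$ at each $c\in\Sigma$, and is $O(z^{-j})$ at infinity.
Multiplying \eqref{eq:monic} by $P\prod_c(z-c)^R$ gives an operator of degree at most
$\Omega(\beta,\beta)+M^2\le A$. Its real and imaginary parts annihilate $F$, because
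the $y_k$ are real. One of them is nonzero.

\emph{(iii)} The coefficient of $z^{i_0-k-1}$ in $LF=0$ gives \eqref{eq:rec} whenever
$\chi_0(k+1)\ne0$. Suppose $\chi_0$ has integer roots, and let $\ell$ be the largest.
The same recursion produces a formal solution $z^{-\ell}(1+c_1z^{-1}+\cdots)$. It
converges, since infinity is a regular singular point. It belongs to $V$, since $L$
has order $R$. Lemma~\ref{lem:wr} now gives $\ell\le\Omega(\beta,\beta)\le N$.

Finally, polynomials with the same $y_0,\dots,y_N$ share the system \eqref{eq:pade}
and the recurrence \eqref{eq:rec}. They share all moments, and a compactly supported
measure is determined by its moments.
\end{proof}

\begin{corollary}[Several constraints]
Let $g_1,\dots,g_p$ have degree at most $d$. The integrals
$\int g_1^{k_1}\cdots g_p^{k_p}d\mu$ with $\sum_jk_j\le N$ determine the volume of
$\{x\in B:g_1\le1,\dots,g_p\le1\}$.
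\end{corollary}

\begin{proof}
They determine the law of every linear combination of the $g_j$, a constant one
being recognized by its variance. By the Cram\'er--Wold theorem they determine the
joint law.
\end{proof}

\paragraph{Running example}
The divergence theorem for the field $x/(z-g)$ gives
$zF'=-\int_0^1(z-1-s^2)^{-1}ds$. One more integration by parts gives
\[
2z(z-1)F''+(3z-2)F'=\frac1{z-2},\qquad (2k+1)(k+1)y_k=2k^2y_{k-1}+2^k .
\]
Thus $y_1=2/3$ and $y_2=28/45$. Applying $\partial\circ(z-2)$ yields an annihilating
operator of order and degree three, far below the general bounds.

\section{Bracketing by analytic continuation (\textsc{Ode})}

The moments describe $F$ near infinity, while the volume is read off near the real
axis. We pass from one to the other through a chain of discs. To bound the cost,
we must bound the error amplification in each disc independently of $g$.

\subsection{A uniform bound on the equation}

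Bounds of the following kind are known for regular quasi-unipotent systems with
algebraic parameters \cite{bny}. We give a direct proof by o-minimality, which
covers all $g$ at once.

\begin{lemma}[Uniform coefficient bound]\label{lem:slope}
There is $C_0=C_0(n,d)$ with the following property. If the coefficients $a_j$ of
\eqref{eq:monic} have no pole in the open disc $D(z_0,\rho)$, then
$|a_j(z_0)|\le C_0\rho^{-j}$ for all $j$.
\end{lemma}

\begin{proof}
There are finitely many sets $B$ in each dimension, so we fix one.

\emph{Step 1 (bounded valency).} We claim that there are $p\in\N$ and $c>0$,
independent of $g$, such that every disc of radius $\rho$ contains a disc
$\Delta\subset\C\setminus\Sigma$ of radius $c\rho$ on which each nonconstant element
of $V$ takes each value at most $p$ times.

Apply Hardt's theorem to the family $X_z$, with both $g$ and $z$ as parameters. On each
piece $\mathcal T$ we get finitely many continuous semialgebraic families of compact
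cycles $\Gamma_i(g,z)$ spanning $H_{n'}(X_z,\C)$. Put
$I_i(g,z):=\int_{\Gamma_i(g,z)}\omega/(z-g)$. After pulling back to fixed simplices,
its real and imaginary parts are convergent integrals of semialgebraic functions
with parameters. Such integrals are polynomials in globally subanalytic functions
and their logarithms \cite{clr}, \cite[Thm.~1.3]{cm}. So they are definable in the
o-minimal structure $\R_{\mathrm{an},\exp}$ \cite{dmm}. Consequently the sets
\[
\Bigl\{z\in\Delta:(g,z)\in\mathcal T,\ \sum_ic_iI_i(g,z)=c_0\Bigr\}
\]
have at most $p$ connected components, with $p$ independent of $\mathcal T$, $g$, the
disc $\Delta$ and the constants $c_i$.

Suppose $\{g\}\times\Delta\subset\mathcal T$ and $\Delta\cap\Sigma=\emptyset$. By
Lemma~\ref{lem:period} at a point of $\Delta\setminus E$, and by $(*)$, every element
of $V$ is a linear combination of the $I_i(g,\cdot)$ on $\Delta$. If it is
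nonconstant, its level sets are discrete and so have at most $p$ points. Perturbing
the value shows that this also holds with multiplicities.

It remains to find $\Delta$. The partition is described by the signs of finitely many
polynomials. For fixed $g$, multiply those that are not identically zero in
$(\Re z,\Im z)$, together with $\prod_{c'\in\Sigma}|z-c'|^2$. The product has bounded
degree. Rescale the given disc to the unit disc, and normalize the maximum modulus
of the product there to one. Its gradient is then uniformly bounded. Near a maximum
point we thus find a subdisc of fixed radius $c$ on which it has no zero. All signs
are constant on this subdisc, which proves the claim.

\emph{Step 2 (compactness).} Suppose the lemma fails along a sequence of polynomials
and discs. Rescale each disc to the unit disc, which replaces $a_j$ by $\rho^ja_j$.
Along a subsequence, $R$ and $j$ are fixed, $|a_j(0)|\to\infty$, and the subdiscs of
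Step~1 contain a common disc $\Delta$.

Let $\|h\|$ be the Euclidean norm of the first $p+1$ Taylor coefficients of $h$ at the
centre of $\Delta$. Cartwright's theorem \cite[Thm.~2.3]{hay} says that a holomorphic
function taking each value at most $p$ times in $\Delta$ is bounded on any compact
subset by $C\|h\|$, with $C$ independent of $h$. So $\|\cdot\|$ is a norm on each space
$V$. By Montel's theorem, a subsequence of orthonormal bases converges locally
uniformly. The limits are orthonormal, so their Wronskian is nonzero on some closed
disc $\Delta'\subset\Delta$. Hence $a_j=\pm W_j/W$ stays bounded on $\Delta'$.

Write $a_j=P_1/P_2$ in lowest terms, with $P_2(0)=1$. Both degrees are at most $A$ by
Theorem~\ref{thm:finite}. Since $P_2$ has no root in the unit disc, $|P_2|\le2^A$
there. So the polynomials $P_1$ are bounded on $\Delta'$, and therefore have bounded
coefficients. This contradicts $|P_1(0)|=|a_j(0)|\to\infty$.
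\end{proof}

\subsection{Certified continuation along a ray}\label{sec:ray}

In this subsection $|g|\le1$ on $B$. Let $L=\sum_{i=0}^Rp_i(z)\partial^{R-i}$ be a
nonzero solution of \eqref{eq:pade} of least order, so that $a_i=p_i/p_0$. With the
principal logarithm, put
\[
\Phi(z):=\int\log(z-t)\,d\nu(t)\quad(\Im z>0),\qquad \eta:=\frac1{4(A+1)} .
\]
Then $\Phi'=F$. Split $(\pi/4,3\pi/4)$ into $A+1$ equal open intervals. One of them
contains no argument of a nonzero root of $p_0$; let $\theta$ be its midpoint. The
point $se^{i\theta}$ is at distance at least $s\sin(\pi\eta)\ge2\eta s$ from all roots
of $p_0$.

Let $\rho_*\in[0,\eta]$ be such that $p_0$ has no root in $\{|z|<3\rho_*/\eta\}$. The
value $\rho_*=0$ is always allowed. Define
\begin{equation}\label{eq:chain}
s_0:=4,\qquad\rho_j:=\max(\eta s_j,\rho_*),\qquad
s_{j+1}:=\max(s_j-\rho_j/2,\,0),\qquad z_j:=s_je^{i\theta}.
\end{equation}
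The radii $\rho_j\le1$ are non-increasing, and no disc $D(z_j,2\rho_j)$ contains a root
of $p_0$. So $\Phi$ continues along these discs. Put
$Y_j:=(\rho_j^i\Phi^{(i)}(z_j))_{i=0}^R$.

\begin{proposition}[Cost of continuation]\label{prop:cont}
Given $y_0,\dots,y_N$, $L$ and integers $J,q\ge1$, one can compute $\widetilde Y_J$
with $\|\widetilde Y_J-Y_J\|_\infty\le2^{-q}$ in $O(J(J+q))$ operations. The value of
$C_0$ is not needed.
\end{proposition}

\begin{proof}
\emph{One step.} In the variable $\zeta=(z-z_j)/\rho_j$, the derivatives of $\Phi$ of
orders $0,\dots,R$ satisfy the companion system of $L\partial$. The last row of its
matrix consists of $0$ and the entries $-\rho_j^ia_i$. For $|\zeta|\le1$ we have
$2^{-A}\le|p_0(z)/p_0(z_j)|\le2^A$. So for $j<J$ the $\infty$-norm of this matrix is at
most the computable number
\[
\Lambda:=1+\max_{j<J}\frac{2^A}{|p_0(z_j)|}
\sum_{i=1}^R\rho_j^i\,\bigl\|p_i(z_j+\rho_j\zeta)\bigr\|_1 ,
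\]
where $\|\cdot\|_1$ is the sum of the moduli of the coefficients in $\zeta$.
Lemma~\ref{lem:slope} gives $\rho_j^i|a_i|\le C_0$ for $|\zeta|\le1$. By Cauchy's
estimates,
\[
\Lambda\le1+4^A(A+1)MC_0 .
\]

The fundamental matrix equal to the identity at $\zeta=0$ has norm at most $e^\Lambda$
for $|\zeta|\le1$. Its Taylor polynomial of degree $k$ thus has error at most
$e^\Lambda2^{-k}$ for $|\zeta|\le1/2$. After clearing the denominator $p_0$, the Taylor
coefficients obey a recurrence of bounded length, so this polynomial costs $O(k)$
operations. To get $\widetilde Y_{j+1}$, evaluate it at $\zeta=(z_{j+1}-z_j)/\rho_j$,
apply it to $\widetilde Y_j$, and multiply entry $i$ by $(\rho_{j+1}/\rho_j)^i\le1$.

\emph{Initial value.} On $|z-z_0|\le1$ we have $3\le|z|\le5$ and
$\Phi(z)=\log z-\sum_{l\ge1}y_lz^{-l}/l$, with $|y_l|\le1$. Hence $|\Phi|\le6$ there,
and truncation at $l=k$ has error at most $2^{-k}$. Compute $\widetilde Y_0$ from the
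truncated series. By \eqref{eq:rec} this takes $O(k)$ operations. With
$\epsilon_j:=\|\widetilde Y_j-Y_j\|_\infty$, Cauchy's estimates give
$\|Y_0\|_\infty\le6R!$ and $\epsilon_0\le R!\,2^{-k}$.

\emph{Accumulated error.} We have $\|Y_j\|_\infty\le6R!\,e^{j\Lambda}$ and
$\epsilon_{j+1}\le2e^\Lambda\epsilon_j+e^\Lambda2^{-k}\|Y_j\|_\infty$. So
$\epsilon_j+6R!\,e^{j\Lambda}2^{-k}$ grows by a factor at most $2e^\Lambda$ per step, and
\[
\epsilon_J\le7R!\,(2e^\Lambda)^J2^{-k}.
\]
Take $k:=\lceil q+\log_2(7R!)+J(1+2\Lambda)\rceil=O(J+q)$. The total cost is $O(Jk)$.
\end{proof}

\subsection{The \textsc{Ode} algorithm}

The input is $y_0,\dots,y_N$ and an order $r\ge1$. Under Assumption~\ref{ass:qh} it
also includes $\kappa$ and $\bg$.
\begin{description}
\item[$(i)$] Find a nonzero solution $L$ of \eqref{eq:pade} of least order by Gaussian
elimination, and compute the roots of its leading coefficient.
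\item[$(ii)$] Choose $t_*$ and $\sigma$ as below, and replace $g$ by
$\hat g:=(g-t_*)/\sigma$. The moments change by the binomial formula, and $L$ by an
affine change of variable.
\item[$(iii)$] Compute $\widetilde Y_J$ for $\hat g$ by Proposition~\ref{prop:cont}, and
return $u_r^\pm$.
\end{description}

\emph{Quasi-homogeneous case.} Choose $t_*\in(\frac12,1)$ at distance at least $\eta$
from the roots found in $(i)$. The midpoint of one of $A+1$ equal subintervals will do.
Put
\[
\sigma:=\bg,\qquad\rho_*:=\frac{\eta^2}{3\bg},\qquad
c_*:=\frac{3t_*^{1-\kappa}}{\pi\kappa\eta^2}.
\]
Let $J$ be least with $s_J=0$, and $q\ge1$ least with
$c_*2^{-q}\le2^{-r-1}\bg^{\,-\kappa}$. Return
\[
u_r^\pm:=\bigl(-c_*\Im\widetilde Y_{J,1}\pm2^{-r-1}\bg^{\,-\kappa}\bigr)\vol B .
\]

\emph{General case.} Put $t_*:=1$, $\sigma:=2(8n)^d(y_2-2y_1+1)^{1/2}$, $\rho_*:=0$ and
$q:=r+2$. Let $J$ be least with $s_J\le(2^{-r-2}/(65n^2))^{2d}$. Return
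\[
u_r^\pm:=\bigl(1-\tfrac1\pi\Im\widetilde Y_{J,0}\pm2^{-r-1}\bigr)\vol B .
\]

\subsection{Uniform convergence rate}

\begin{theorem}[Uniform convergence of \textsc{Ode}]\label{thm:rate}
There is a constant $C$, depending only on $n$ and $d$, with the following property.
For every $r\ge1$, \textsc{Ode} reads no moment beyond $y_N$ and returns
$u_r^-\le\vol K\le u_r^+$. Moreover:
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item under Assumption~\ref{ass:qh}, $u_r^+-u_r^-\le2^{-r}\vol K$, and at most
$C\log(2\bg)\,(r+\log(2\bg))$ operations are used;
\item for arbitrary $g$, $u_r^+-u_r^-\le2^{-r}\vol B$, and at most $Cr^2$ operations are
used.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps $(i)$ and $(ii)$ of the algorithm cost $O(1)$.

\emph{(i)} We have $|\hat g|\le1$ on $B$. The transformed leading coefficient has no root
of modulus less than $\eta/\bg=3\rho_*/\eta$. So Section~\ref{sec:ray} applies. In
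\eqref{eq:chain}, $s_j$ shrinks by the factor $1-\eta/2$ until it falls below
$\rho_*/\eta$, and then reaches zero within $2/\eta$ steps. Thus $J=O(\log(2\bg))$. Since
$1/m\le\kappa\le n$, we also have $q=O(r+\log(2\bg))$. Proposition~\ref{prop:cont} gives
the operation count.

Let $F$ be the Cauchy transform for the original $g$. That for $\hat g$ is
$\bg F(t_*+\bg z)$, so $Y_{J,1}=\frac{\eta^2}3F(t_*+i0)$. In the upper half-plane,
$-\frac1\pi\Im F$ is the Poisson integral of $\nu$. By \eqref{eq:density},
\[
-\tfrac1\pi\Im F(t_*+i0)=\mu(K)\,\kappa t_*^{\kappa-1},
\qquad\text{that is,}\qquad\mu(K)=-c_*\Im Y_{J,1}.
\]
By the choice of $q$, the bracket contains $\vol K$. Its width is
$2^{-r}\bg^{\,-\kappa}\vol B\le2^{-r}\vol K$, again by \eqref{eq:density}.

\emph{(ii)} We use the Remez inequality of Brudnyi and Ganzburg \cite{bg}: for a
polynomial $f$ of degree at most $d$ and a measurable $G\subset B$ with $\mu(G)>0$,
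\[
\max_B|f|\le\bigl(4n/\mu(G)\bigr)^d\sup_G|f| .
\]
Take $f=g-1$ and $G=\{|f|\le2\|f\|_{L^2(\mu)}\}$. Then $\mu(G)\ge1/2$, which gives
$|\hat g|\le1$ on $B$. Next take $f=\hat g$ and $G=\{|\hat g|\le\epsilon\}$. Since
$\max_B|\hat g|\ge\|\hat g\|_{L^2(\mu)}=\frac12(8n)^{-d}$, we get
\[
\mu\{|\hat g|\le\epsilon\}\le64n^2\epsilon^{1/d}.
\]
Put $\epsilon:=\sqrt{s_J}<1$. For real $t$ with $|t|>\epsilon$, the number
$1-\frac1\pi\arg(z_J-t)$ differs from $\mathbf 1_{\{t\le0\}}$ by at most
$\frac1\pi\arcsin\epsilon\le\epsilon$. For other $t$ it differs by at most one.
Integrating against the law of $\hat g$ gives
\[
\bigl|1-\tfrac1\pi\Im Y_{J,0}-\mu(K)\bigr|\le65n^2s_J^{1/(2d)}\le2^{-r-2}.
\]
Replacing $Y_J$ by $\widetilde Y_J$ adds at most $2^{-r-2}$, so the bracket contains
$\vol K$. Finally $J=O(r)$ and $q=O(r)$.
\end{proof}

\section{Computational complexity}

\subsection{The exact rate of \textsc{Gevp}}

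The sharpness of \eqref{eq:hl} is observed numerically in \cite{hl}. We prove it for
every instance.

\begin{proposition}[Lower bound for \textsc{Gevp}]\label{prop:gevp}
Let $B$ be the box, and let Assumption~\ref{ass:qh} hold with $\bg=\max_Bg$. There is
$c>0$, depending on $g$, such that $v_r^+-\vol K\ge c\,r^\kappa\gamma^{-2r}$ for all
$r\ge1$.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $g$. By definition, $2^{-n}v_r^+$ is the minimum
of $\int p^2d\nu/\int_0^1p^2\kappa t^{\kappa-1}dt$ over nonzero polynomials $p$ of degree
at most $r$. By \eqref{eq:density} it suffices to show that
\begin{equation}\label{eq:goal}
\int_1^{\bg}p^2d\nu=1\quad\Longrightarrow\quad
\int_0^1p^2t^{\kappa-1}dt\le Cr^{-\kappa}\gamma^{2r}.
\end{equation}

Weighted contractions map $B$ into itself. So $\nu(sI)\ge s^\kappa\nu(I)$ for $0<s\le1$
and Borel sets $I$. This means that $\nu$ has a density $t^{\kappa-1}\psi(t)$ with $\psi$
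non-increasing. On $[1,\bg]$ the density is therefore at least $c\,\nu([t,\bg])$. Also
$\nu([t,\bg])\ge c(\bg-t)^n$, because $g$ is Lipschitz near a maximizer.

Let $u(t):=(1+\bg-2t)/(\bg-1)$, which maps $[1,\bg]$ onto $[-1,1]$. Expand
\[
(\bg-t)^np(t)=\sum_{k\le r+n}b_kU_k(u(t))
\]
in Chebyshev polynomials of the second kind. On $[1,\bg]$ the density dominates a
multiple of $(\bg-t)^{2n}\sqrt{1-u^2}$, so $\sum b_k^2\le C$. Hence
$p(t)^2\le C\sum_{k\le r+n}U_k(u(t))^2$ on $[0,1]$.

On that interval write $u(t)=\cosh G(t)$. The function $G$ is concave, with
$G(0)=\log\gamma$ and $c_1:=-G'(0)>0$. Thus $G(t)\le\log\gamma-c_1t$. Since
$U_k(\cosh G)=\sinh((k+1)G)/\sinh G$, the sum above is at most $Ce^{2rG(t)}$ for
$t\le1/2$, and it is non-increasing on $[0,1]$. It follows that
$p(t)^2\le C\gamma^{2r}e^{-c_1rt}$ on $[0,1]$. Integration gives \eqref{eq:goal}.
\end{proof}

\subsection{How many moments are necessary}

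\begin{proposition}[Lower bounds on the order]\label{prop:lower}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},itemsep=0pt]
\item Let $B$ be the ball, and let $n,m\ge4$ be even. There are two forms of degree $m$
that satisfy Assumption~\ref{ass:qh}, have the same moments up to order
$(m-1)^{n/2-1}$, and give different volumes.
\item Let $B$ be the box. If $y_0,\dots,y_{N'}$ determine $\vol K$ for all polynomials of
degree at most $d$, then $N'\ge\lfloor d/(2n)\rfloor^n$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(i)} Identify $\R^n$ with $\C^\ell$, $\ell=n/2$. Put $f_0:=\bar\zeta_1^{\,m}$,
$f_\ell:=\zeta_\ell^m$, and $f_j:=\zeta_j^{m-1}\bar\zeta_{j+1}$ for $0<j<\ell$. Define
\[
h_\pm:=2\Re(f_0+\dots+f_{\ell-1}\pm f_\ell),\qquad
g_\pm:=2(|\zeta|^m+\epsilon h_\pm).
\]
For small $\epsilon>0$ both forms satisfy Assumption~\ref{ass:qh}.

Consider a product of the $f_j$ and their conjugates. Let $c_j$ be the number of factors
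$f_j$ minus the number of factors $\bar f_j$. The spherical mean of the product vanishes
unless the product is invariant under rotation of each coordinate. That happens exactly
when $c=c_\ell c^*$, where
\[
c^*:=\bigl((m-1)^{\ell-1},\ m(m-1)^{\ell-2},\ \dots,\ m,\ 1\bigr).
\]
In that case the mean is positive. Passing from $h_+$ to $h_-$ multiplies the product by
$(-1)^{c_\ell}$. So the spherical means of $h_+^k$ and $h_-^k$ agree for
$k<k^*:=\sum_jc_j^*$ and differ for $k=k^*$.

The moments of $g_\pm$ therefore agree below the order $k^*>(m-1)^{\ell-1}$. The volumes
are $2^{-n/m}\vol B$ times the spherical means of $(1+\epsilon h_\pm)^{-n/m}$. Their
difference has a nonzero term in $\epsilon^{k^*}$, so it is nonzero for small $\epsilon$.

\emph{(ii)} Adding constants to $g$ shows that $y_0,\dots,y_{N'}$ determine $\nu$. Let
$k:=\lfloor d/(2n)\rfloor\ge1$, and let $P$ have degree $k$ and $k$ simple roots in
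$(-1,1)$. The polynomial $g_0:=-\sum_iP(x_i)^2$ attains its maximum $0$ exactly at $k^n$
grid points $x_J$, all nondegenerate. Products of univariate Hermite interpolants give
polynomials $\ell_J$ of degree at most $n(2k-1)$ with $\ell_J(x_{J'})=\delta_{JJ'}$ and
$\nabla\ell_J(x_{J'})=0$. Put
\[
g_a:=g_0+\sum_Ja_J\ell_J,\qquad0<a_1<\dots<a_{k^n}<\epsilon .
\]
For small $\epsilon$, the set $\{g_a\ge0\}\cap B$ lies inside disjoint balls around the
$x_J$, interior to $B$, on which $g_a$ is strongly concave. The contribution of the $J$-th
ball to $\mu\{g_a\ge t\}$ vanishes for $t\ge a_J$. For $0<t<a_J$ it is positive, and real
analytic by the implicit function theorem in polar coordinates. So the $a_J$ are exactly
the points of $(0,\infty)$ where $t\mapsto\mu\{g_a\ge t\}$ is not analytic. Hence
$a\mapsto(y_1,\dots,y_{N'})$ is a continuous injection on an open subset of $\R^{k^n}$.
Invariance of domain gives $N'\ge k^n$.
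\end{proof}

\subsection{Comparison}

The table compares the two methods under Assumption~\ref{ass:qh}, for fixed $n,m$ and
relative accuracy $\varepsilon\to0$. Computing $y_0,\dots,y_N$ by monomial expansion takes
$(2d)^{O(n^2)}$ operations. This is done once, so the bound for \textsc{Ode} includes it.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
 & \textsc{Gevp} \cite{hl} & \textsc{Ode}\\
\midrule
moments used & $2r\sim\log(1/\varepsilon)/\log\gamma$ & $N$, for all $\varepsilon$ and $\bg$\\
operations & $O(r^3)$, plus the moments & $O\bigl(\log(2\bg)\log(2\bg/\varepsilon)\bigr)$\\
effect of large $\bg$ & $1/\log\gamma\sim\sqrt{\bg}/2$ & polylogarithmic\\
\bottomrule
\end{tabular}
\end{center}

The $r^3$ operations of one eigensolve give \textsc{Gevp} a width
$\Theta(r^\kappa\gamma^{-2r})$. Given the same number of operations, \textsc{Ode} reaches
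relative width $\exp(-cr^3/\log(2\bg))$ as soon as $r^3\ge C\log^2(2\bg)$. Here $c,C>0$
depend only on $n$ and $m$.

\section{Conclusion and outlook}

An explicit, singly exponential number of pushforward moments determines the volume of any
polynomial sublevel set in $B$. Certified bounds can be extracted from them at a cost that
is polylogarithmic in $\bg$ for relative accuracy in the quasi-homogeneous case, and
independent of $g$ for absolute accuracy in general.

These are results in exact arithmetic, for fixed dimension and degree. We prove no bound on
bit complexity. The order $N$ is very large, and the constant $C_0$, which enters the
running time but not the certificate, is not explicit. So we do not claim that \textsc{Ode}
is faster than \textsc{Gevp} at moderate accuracy. Natural next steps are an explicit value
of $C_0$, a test that certifies the operator from fewer moments on a given instance, and the
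true order of finite convergence on the box when $d$ is fixed and $n$ grows.

\end{document}
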